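# A Randomized Polynomial-Time Constant-Factor Approximation for Deadline TSP with Quasi-Polynomially Bounded Integer Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A bank robber leaves a hideout with a map on which each bank is labeled with the money it holds and the time at which it closes. Which route collects the most money? If all banks close together, this is the rooted orienteering problem. With individual closing times it is the Deadline TSP.

In this paper we give a randomized polynomial-time algorithm with a constant performance guarantee for Deadline TSP, provided that the distances are integers bounded by $2^{\mathrm{polylog}\,n}$. The distances need not be symmetric, and no deadline is violated. More generally, for integer distances at most $\Delta$ and any fixed $\epsilon\in(0,1]$, we obtain ratio $O(1/\epsilon)$ in time $2^{O(\log^\epsilon(n\Delta))}$ times a polynomial. The best previous polynomial-time ratio was $O(\sqrt{\log n/\log\log n})$, and the previous constant-factor algorithm, for symmetric distances, took time $n^{O(\log(n\Delta))}$. For symmetric distances of unrestricted size we obtain a constant ratio in randomized polynomial time if deadlines may be exceeded by a factor $1+2^{-\mathrm{polylog}\,n}$.

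**Keywords:** Approximation, Orienteering, Deadline TSP, Vehicle Routing.

## 1 Introduction

**The problem.** We are given $n$ vertices, one of which is the root $r$. The others are *banks*. Bank $v$ holds a non-negative prize and has a deadline $D(v)$. The travel times $d(u,v)$ satisfy the triangle inequality. A walk that leaves $r$ at time 0 *robs* $v$ if it visits $v$ by time $D(v)$. The goal is to maximize the total prize of the banks robbed. A bank pays only once, however often it is visited, and this is the main difficulty addressed here.

**Existing work.** Awerbuch, Azar, Blum, and Vempala [AABV95] gave a poly-logarithmic approximation for the bank robber problem with one common deadline and a free starting point. They asked for a comparable guarantee when the starting point is fixed. Blum et al. [BCK+07] answered with a constant factor. Bansal, Blum, Chawla, and Meyerson [BBCM04] obtained ratio 3 even when both endpoints are fixed, and Chekuri, Korula, and Pál [CKP12] obtained $2+\epsilon$. These results are for symmetric distances. Zhao and Xiao [ZX26] recently gave a constant factor for asymmetric distances.

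For individual deadlines and symmetric distances, [BBCM04] gives ratio $O(\log n)$. It also gives ratio $O(\log(1/\delta))$ if deadlines may be exceeded by a factor $1+\delta$. Chekuri and Kumar [CK04] obtained a constant ratio for a constant number of distinct deadlines. Friggstad and Swamy [FS21] obtained a constant ratio in time $n^{O(\log(n\Delta))}$ for symmetric integer distances at most $\Delta$. To our knowledge the best polynomial-time ratio, even when $\Delta$ is polynomial in $n$, is the $O(\sqrt{\log n/\log\log n})$ of [ZX26]. That bound also covers release times, and [ZX26] shows that with release times no constant ratio is possible unless P = NP.

**Results of this paper.** For integer distances at most $\Delta$, symmetric or not, and every fixed $\epsilon\in(0,1]$, we give a randomized $O(1/\epsilon)$-approximation running in time $2^{O(\log^\epsilon(n\Delta))}$ times a polynomial in the input length. This is a constant ratio in polynomial time whenever $\Delta\le 2^{\mathrm{polylog}\,n}$. For symmetric distances of any size we get a constant ratio in randomized polynomial time with lateness factor $1+2^{-\mathrm{polylog}\,n}$. We do not obtain a polynomial-time constant ratio for strict deadlines and exponentially large distances. We have not tried to optimize constants.

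The algorithm of [FS21] guesses a logarithmic number of vertices on the optimal route, at a cost of $n$ per guess. Dynamic programming would avoid this cost, but a partial route kept in the table may already have robbed the banks that the optimal route needs later. Our main observation is that such a collision gives away the location of the future. A random bank on the partial route then has a fair chance of lying on the optimal route. From two such banks we can recover an exact description of a piece of the optimal route between them, unless that stretch has so many substitutes that collisions do not matter. In this way a route with $h$ parts can be handled at a cost exponential in a power of $h$, with no dependence on $h$ in the exponent of $n$.

Several ingredients are borrowed. The segments of geometrically growing regret in Section 2 come from [FS21], and the table over disjoint ranges of deadlines comes from [BBCM04]. Choosing a partial solution to avoid an unknown completion is in the spirit of representative families [Mon85]. We also use min-wise hashing [Bro97], and the ellipsoid method with approximate separation as in [CV02].

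## 2 The deadline problem

Distances are integers between 0 and $\Delta\ge1$, with $d(v,v)=0$. Distinct vertices may be at distance 0. Put $L=\lceil\log_2(n\Delta)\rceil+2$. Until Section 4, every bank holds one unit of prize.

The *regret* of a walk from $a$ to $b$ is its length minus $d(a,b)$. The triangle inequality has two consequences that we use often.

- A walk from $a$ with regret at most $\rho$ reaches each of its vertices $v$ within time $d(a,v)+\rho$.
- The regrets of non-overlapping subwalks sum to at most the regret of the whole walk.

Our only routing subroutine is point-to-point orienteering.

**Fact 1** ([BBCM04] for symmetric distances, [ZX26] in general). *There are an integer constant $\gamma\geq 1$ and a deterministic polynomial-time algorithm* **Orient**$(a,b,\rho,X)$ *that returns a walk from $a$ to $b$ of regret at most $\rho$. This walk visits at least a $1/\gamma$ fraction of the largest number of vertices of $X$ visited by any such walk. For symmetric distances one may take $\gamma=3$.*

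Most of the work goes into the following special case. Fix a vertex $x$, a time $T$, and a set $X$ of banks. An *$h$-slotted walk* leaves $x$ at time $T$ or later and is cut into at most $h$ consecutive subwalks, called *slots*. Some distinct banks of $X$ are *marked*. Each is marked in one slot, which visits it and ends no later than its deadline. A walk *keeps up with* a walk $Y$ if, by following it and then moving directly to the last vertex of $Y$, one arrives no later than $Y$ does.

**Theorem 1** *There is a randomized algorithm* **Slots**$(x,T,X,h)$ *that runs in time $(hL)^{O(h^4)}$ times a polynomial and outputs a list of walks leaving $x$ at time $T$. For every $h$-slotted walk $Y$ with $P$ marked banks, with probability at least $1/2$ some listed walk keeps up with $Y$ and robs at least $P/(6400\gamma)$ banks of $X$.*

We prove Theorem 1 in Section 3. Here we show how to use it.

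Let $F_0=1$, $F_1=2$, and $F_j=F_{j-1}+F_{j-2}$. Let $H$ be one more than the number of these numbers that are at most $n\Delta$, so $H=O(L)$. Let $D_1<\dots<D_z$ be the distinct deadlines. The algorithm has an integer parameter $g\ge2$. Entry $(i,b,k)$ of its table holds a walk from $r$ to $b$ that robs at least $k$ banks with deadlines among $D_1,\dots,D_i$. Each entry keeps the shortest walk offered to it.

**Algorithm Join-Windows:**

1. Put the empty walk in entry $(0,r,0)$.
2. In increasing order of $i$, consider each nonempty entry $(i,b,k)$, each $i'>i$, and each vertex $x$. Extend the stored walk directly to $x$, arriving at time $T$. Let $X$ be the banks with deadlines among $D_{i+1},\dots,D_{i'}$. Form the following continuations.

   (a) For every vertex $e$ and every $\rho=F_j-1$ with $j<H$, take **Orient**$(x,e,\rho,\{v\in X: T+d(x,v)+\rho\le D(v)\})$.

   (b) Take all walks from $\lceil\log_2 4H\rceil$ independent runs of **Slots**$(x,T,X,g)$.

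   If a continuation ends at $b'$ and robs $k'$ banks of $X$, offer the combined walk to entry $(i',b',k+k')$.
3. Output a stored walk with the largest $k$.

**Theorem 2** *Let $c=\lceil\log_g H\rceil$. For unit prizes and integer distances at most $\Delta$, Algorithm* **Join-Windows** *runs in time $(gL)^{O(g^4)}$ times a polynomial. With probability at least $3/4$ its approximation ratio is at most $6400\gamma(c+1)$.*

To analyze the algorithm, fix an optimal walk OPT that visits only banks it robs, each once. Let $t(v)$ be the time at which it visits $v$. Put $x_0=r$, and let $x_{j+1}$ be the first vertex after $x_j$ for which the subwalk from $x_j$ has regret at least $F_j$. *Segment $j$* runs from $x_j$ to the predecessor of $x_{j+1}$, or to the end of OPT if there is no $x_{j+1}$. Its regret is at most $F_j-1$. There are at most $H$ segments.

For a bank $v$ on OPT, let $i(v)$ be its segment, and let $j(v)$ be the largest $j$ with $t(x_j)\le D(v)$. Then $j(v)\ge i(v)$. A *level-$\ell$ group* consists of all segments $j$ with the same value of $\lfloor j/g^\ell\rfloor$. The *class* of $v$ is the least $\ell$ for which $i(v)$ and $j(v)$ lie in the same level-$\ell$ group. Let $P_\ell$ be the number of banks of class $\ell$, for $0\le\ell\le c$.

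Some class contains a $1/(c+1)$ fraction of the banks of OPT, so Theorem 2 follows from the next two lemmas.

**Lemma 1** *The algorithm robs at least $P_0/(3\gamma)$ banks.*

**Lemma 2** *For each $\ell\ge1$, with probability at least $3/4$ the algorithm robs at least $P_\ell/(6400\gamma)$ banks.*

Both proofs use the fact that $j(v)$ is monotone in $D(v)$. It implies that class-$\ell$ banks in a later level-$\ell$ group have strictly later deadlines than those in an earlier group. The table can therefore process these groups in order, with $D_{i'}$ the largest deadline of a class-$\ell$ bank in the current group. Groups with no such bank are skipped.

**Proof of Lemma 1.** Choose a residue modulo 3 whose segments contain at least $P_0/3$ banks of class 0, and process only those segments. Inductively, the table holds a walk that reaches the end of the last processed segment no later than OPT does.

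Let $j$ be the next segment and put $\rho=F_j-1$. Moving directly to $x_j$ bypasses segments $j-2$ and $j-1$, which saves at least $F_{j-2}+F_{j-1}\ge\rho$ time. For $j=0$ and $j=1$ the savings are at least 0 and 1, again at least $\rho$. So we reach $x_j$ at a time $T\le t(x_j)-\rho$. Every bank $v$ of the segment then satisfies
$$T+d(x_j,v)+\rho\le t(v)\le D(v).$$
Apply Step 2(a) with $e$ the last vertex of the segment. The resulting walk robs at least a $1/\gamma$ fraction as many banks of $X$ as the segment has banks of class 0. It reaches $e$ by time $t(e)$, which continues the induction. ∎

**Proof of Lemma 2.** The part of OPT from the start of a level-$\ell$ group to the start of the next one, or to the end of OPT, is a $g$-slotted walk. Its slots are given by the level-$(\ell-1)$ groups, and its marked banks are those of class $\ell$. Indeed, for such a bank $j(v)$ lies in a later slot than $i(v)$, so its own slot ends by time $t(x_{j(v)})\le D(v)$.

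Inductively, the table holds a walk that can reach the start of the group no later than OPT does. By Theorem 1, Step 2(b) robs the required number of banks and keeps up with this part of OPT, except with probability $1/(4H)$. There are at most $H$ groups. ∎

## 3 The slotted problem

We now prove Theorem 1. Algorithm **Slots** lists the empty walk and tries every value $P\in\{1,\dots,n\}$. For each value it runs two procedures, **Greedy-Table** and **Look-Ahead**. The first succeeds when much of $Y$ has many substitutes, and the second succeeds otherwise. Fix $Y$ and the correct $P\ge 1$ for the analysis.

### 3.1 Legs, blocks, and plans

Put
$$N=64h,\qquad m=1200\gamma P,\qquad Q=hNm,\qquad \kappa=4Q/P .$$
Replace each bank of $X$ by $\kappa$ copies with the same location and deadline. In the rest of this section, "bank" means one of these copies. The walk $Y$ visits the copies of a marked bank consecutively, so it has $4Q$ marked banks. It suffices to rob $Q/(1600\gamma)$ copies, since these belong to at least $P/(6400\gamma)$ original banks.

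Cut the marked banks of each slot into consecutive runs of $2Nm$ banks, discarding a remainder. Fewer than $2Q$ banks are discarded, so there are at least $h$ runs. Keep exactly $h$ of them. Split each kept run into two halves, and regard each half as the walk through its own banks in order. Call the half of smaller regret a *leg*.

We now have $h$ legs. Let $\tau_j$ be the smallest deadline in leg $j$. Divide each leg into consecutive *blocks* $B_1,\dots,B_N$ of $m$ banks each. The algorithm does not know the legs or the blocks.

Let $\mathcal R=\{0,1,2,4,\dots,2^L\}$. If $a$ precedes $b$ on a leg, let $\rho(a,b)$ be the least member of $\mathcal R$ that is at least the regret of the leg between $a$ and $b$. It is at most twice that regret.

A *request* is a tuple $(a,b,\rho,\tau)$, and a *plan* is a sequence of requests. The timetable of a plan leaves $x$ at time $T$. For each request in turn, it moves directly to $a$ and then takes exactly $d(a,b)+\rho$ time to reach $b$. The plan is *valid* if every request is finished by its time $\tau$.

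**Lemma 3** *Take any non-overlapping subwalks of the legs, in their order along $Y$. For a subwalk from $a$ to $b$ on leg $j$, form the request $(a,b,\rho(a,b),\tau_j)$. The resulting plan is valid and keeps up with $Y$.*

**Proof.** Shortcut each slot of $Y$ to its two endpoints and its kept runs. In each run, replace the half that is not a leg by a direct move between its ends. This saves at least the regret of the leg.

Each chosen subwalk takes longer in the timetable than on the leg by at most its own regret. On one leg these delays sum to at most the regret of the leg. Hence no slot takes longer than it did in $Y$. The requests on leg $j$ are thus finished by the end of their slot, which is at most $\tau_j$. Deleting the other vertices can only shorten the timetable. ∎

### 3.2 Routes with many substitutes

The following deterministic procedure searches for banks that can be robbed between $a$ and $b$, preferring late deadlines. Its parameters are $\rho\in\mathcal R$ and $\sigma\in\Sigma=\{im/(100\gamma):1\le i\le N\}$.

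**Algorithm Peel**$(a,b,\rho,\sigma)$**:**

1. Begin with $U=\emptyset$.
2. Try the deadlines $\tau$ in decreasing order, calling **Orient**$(a,b,\rho,\{v\in X\setminus U:D(v)\ge\tau\})$, until a walk visits at least $\sigma$ banks of the given set. If no deadline succeeds, stop.
3. Add exactly $\sigma$ of these banks to $U$. Record them as a *batch*, together with the walk. If $|U|<2Q$, return to Step 2.

The output $U$ always has size less than $3Q$. For $a\in B_s$ and $b\in B_{s'}$ on leg $j$, with $s<s'$, write
$$U(a,b)=\mathbf{Peel}\bigl(a,\,b,\,\rho(a,b),\,(s'-s)m/(100\gamma)\bigr).$$
Call the pair $(a,b)$ *abundant* if this computation reaches $|U|\ge2Q$ with every successful deadline at least $\tau_j$. In that case call the blocks $B_s,\dots,B_{s'}$ *easy*. A block that is not made easy by any pair is *rigid*.

**Lemma 4** *If $(a,b)$ is not abundant, then $U(a,b)$ misses fewer than $(s'-s)m/100$ of the banks on the leg between $a$ and $b$.*

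**Proof.** At some point the call with deadline $\tau_j$ fails. The leg between $a$ and $b$ is a feasible walk for that call. So it has fewer than $\gamma\sigma$ banks outside the current $U$. ∎

The first procedure keeps a table whose entry $(b,k)$ holds a walk ending at $b$ and a set of $k$ *credited* banks that the walk robs. Each entry keeps the shortest walk offered to it.

**Algorithm Greedy-Table:**

1. Put the empty walk in entry $(x,0)$.
2. In increasing order of $k$, extend each stored walk as follows. For every batch of every **Peel**$(a,b,\rho,\sigma)$, move directly to $a$ and follow the walk of the batch. If this robs at least $\sigma/2$ uncredited banks, credit exactly $\sigma/2$ of them and offer the result to entry $(b,k+\sigma/2)$.
3. Output all stored walks.

**Lemma 5** *If at least half of the $hN$ blocks are easy, then* **Greedy-Table** *outputs a walk that keeps up with $Y$ and robs at least $Q/(1600\gamma)$ banks.*

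**Proof.** On each leg, take a minimal family of index intervals $[s,s']$ of abundant pairs that covers the easy blocks. Order these intervals from left to right. By minimality, those in odd positions are pairwise disjoint, and so are those in even positions. Keeping the better half on each leg gives disjoint intervals covering at least $hN/4$ blocks in all. Since $s'-s+1\le2(s'-s)$, their batch sizes satisfy
$$Q\ \ge\ \sum\sigma\ \ge\ \frac{hN}{8}\cdot\frac{m}{100\gamma}=\frac{Q}{800\gamma}.$$

Follow the plan that Lemma 3 gives for these pairs. Suppose the table holds a walk that matches a prefix of this plan: it ends at the same vertex no later, and has $\sigma/2$ credited banks for each request so far. At most $Q$ banks are credited. The batches of the next pair are disjoint and contain at least $2Q$ banks, so one of them is at least half uncredited. Its walk finishes by $\tau_j$, and all its banks have deadlines at least $\tau_j$. The table therefore also matches the next prefix. ∎

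For the rest of the section, assume that more than half of the blocks are rigid.

### 3.3 Recognizing a rigid block

We give each rigid block a fixed name that can be guessed from any two banks of its leg that lie at least two blocks away on opposite sides. It is essential that the name does not depend on which two banks are used.

Choose one uniformly random order $\pi$ of all the banks, and put $\Lambda=5400hN$. Let $B_t$ be a rigid block with $3\le t\le N-2$. Divide it into three consecutive thirds. Split the middle third into two equal sets $E_t$ and $W_t$, so that no deadline in $E_t$ exceeds a deadline in $W_t$. Let $a_t$, $b_t$, and $w_t$ be the first banks under $\pi$ in the first third, the last third, and $E_t$, respectively. The *name* of the block is the request
$$\bigl(a_t,\ b_t,\ \rho(a_t,b_t),\ D(w_t)\bigr).$$
The $m/6$ banks of $W_t$ lie on the leg between $a_t$ and $b_t$, and their deadlines are at least $D(w_t)$. Also $D(w_t)\ge\tau_j$, where $j$ is the leg. By Lemma 3, the names of any blocks, listed in order, form a valid plan that keeps up with $Y$.

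A pair $(u,v)\in B_{t-1}\times B_{t+1}$ *reveals* the block if $a_t,b_t,w_t$ all lie among the first $\Lambda$ members of $U(u,v)$ under $\pi$. The block is *recognizable* if at least half of these $m^2$ pairs reveal it.

**Lemma 6** *With probability at least $0.48$, at least $hN/4-2h$ blocks are recognizable.*

**Proof.** Fix a rigid block $B_t$ with $3\le t\le N-2$, and a pair $(u,v)\in B_{t-1}\times B_{t+1}$. The pair is not abundant, so $U(u,v)$ misses fewer than $m/50$ banks of $B_t$. This set does not depend on $\pi$.

The banks $a_t,b_t,w_t$ are uniformly distributed in disjoint sets of size at least $m/6$. So the probability that at least one of them is missed is at most $6/50=0.12$.

For each of the three, the expected number of members of $U(u,v)$ preceding it is at most $3Q/(m/6)=18hN$. By Markov's inequality, the probability that any of them has $\Lambda$ or more such predecessors is at most $0.01$.

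Thus the pair fails to reveal the block with probability at most $0.13$. By Markov's inequality again, the block is unrecognizable with probability at most $0.26$. There are at least $hN/2-4h$ blocks under consideration, and the probability that more than half of them are unrecognizable is at most $0.52$. ∎

A *random peel* of $(a,b)$ is **Peel**$(a,b,\rho,\sigma)$ with $\rho\in\mathcal R$ and $\sigma\in\Sigma$ chosen at random. All draws below are uniform and independent. The procedure gives up if it must draw from an empty set.

**Algorithm Guess**$(a,b)$**:**

1. Draw $i\in\{0,\dots,N\}$. Repeat $i$ times: draw a bank from a random peel of $(a,b)$, and substitute it for $a$ or for $b$ according to a coin flip.
2. Draw two banks $u,v$ from a random peel of $(a,b)$.
3. Draw $a',b',w$ from the first $\Lambda$ members, under $\pi$, of a random peel of $(u,v)$. Draw $\rho\in\mathcal R$ and output $(a',b',\rho,D(w))$.

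**Lemma 7** *Let $B_t$ be recognizable. Let $a\in B_s$ and $b\in B_{s'}$ lie on the same leg as $B_t$, with $s\le t-2$ and $s'\ge t+2$. Then* **Guess**$(a,b)$ *outputs the name of $B_t$ with probability at least $(hL)^{-O(h)}$.*

**Proof.** Since $B_t$ is rigid, Lemma 4 applies to every pair surrounding it. A random peel of such a pair uses the parameters of $U(a,b)$ with probability $1/(|\mathcal R|N)$.

Suppose $s'-s\ge6$. There are $s'-s-4$ blocks strictly between $B_s$ and $B_{s'}$ other than $B_{t-1},B_t,B_{t+1}$. By Lemma 4, $U(a,b)$ contains at least
$$(s'-s-4)m-(s'-s)m/100\ \ge\ m$$
of their banks. Drawing one of them and substituting it on the correct side decreases $s'-s$ and preserves the hypothesis. This happens with probability at least $(hL)^{-O(1)}$. So with probability at least $(hL)^{-O(h)}$, including the choice of $i$, Step 1 ends with the hypothesis intact and $s'-s\le5$.

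Now $U(a,b)$ contains at least 95% of each of $B_{t-1}$ and $B_{t+1}$. It therefore contains both members of at least $0.9m^2$ pairs in $B_{t-1}\times B_{t+1}$, and at least $0.4m^2$ of these pairs reveal the block. Since $|U(a,b)|<3Q=3hNm$, Step 2 draws a revealing pair with probability at least $(hL)^{-O(1)}$. Step 3 then outputs the name with probability at least $1/(|\mathcal R|^2N\Lambda^3)$. ∎

### 3.4 Reserving banks for requests

Put $f=m/(48\gamma)$. A *claim* for a request $(a,b,\rho,\tau)$ is a set of $f$ banks with deadlines at least $\tau$, together with a walk from $a$ to $b$ of regret at most $\rho$ that visits them.

A *packing* of a list of requests assigns to each request a probability distribution over its claims, so that every bank has load at most 1. Here the *load* $y_v$ is the sum, over the requests, of the probability that the claim contains $v$. A load *crowds* a block $B_t$ if more than half of the banks of $W_t$ have load greater than $1/2$.

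We keep a global *pool* containing every claim used in a packing found so far. The pool ensures that once the factor $\gamma$ has been paid for a request, it is not paid again when that request is reconsidered.

By Farkas' lemma, a list of requests has no packing exactly when there are prices $p_v\ge0$ and numbers $\mu_q$, one for each request $q$ in the list, such that
$$\sum_q\mu_q\ge p(X)+1,\qquad \mu_q\le p(S)\quad\text{for every claim $S$ of $q$.}\tag{1}$$
Here $p(S)=\sum_{v\in S}p_v$.

**Algorithm Pack:** Apply the ellipsoid method [GLS88] to (1). At a query point, check non-negativity, the first inequality, and the following claims for each request $q=(a,b,\rho,\tau)$.

1. Check every claim for $q$ in the pool.
2. For each value $\theta$ among the prices, call **Orient**$(a,b,\rho,\{v\in X:D(v)\ge\tau,\ p_v\le\theta\})$. If the walk visits at least $f$ banks of this set, check a claim formed from $f$ of them.

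If a query point passes all checks, report failure. Otherwise the method ends with polynomially many constraints that are already infeasible. Solve the packing linear program on the corresponding claims, return the packing, and add its claims to the pool.

The procedure runs in time polynomial in the input size, the length of the list, and the size of the pool.

**Lemma 8** *Suppose a list of requests splits into two parts. The first has a packing from the pool, with load $y$. The second consists of names of distinct blocks, none crowded by $y$. Then* **Pack** *succeeds on the whole list.*

**Proof.** Suppose $(p,\mu)$ passes all checks. Averaging the pool constraints shows that the $\mu_q$ of the first part sum to at most $\sum_v p_vy_v$.

Let $q$ be the name of a block $B_t$ in the second part. Choose a set $W'_t\subseteq W_t$ of $m/12$ banks with load at most $1/2$. Let $\theta$ be the $(m/24)$th smallest price in $W'_t$, so that $p(W'_t)\ge\theta m/24$. The leg between $a_t$ and $b_t$ visits at least $m/24$ banks with price at most $\theta$ and deadline at least $D(w_t)$. Hence **Orient** finds at least $f$ such banks, and
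$$\mu_q\le f\theta\le p(W'_t)/2 .$$
The sets $W'_t$ are disjoint, and $y_v+1/2\le1$ on each of them. Therefore $\sum_q\mu_q\le p(X)$, contradicting the first inequality of (1). ∎

### 3.5 Looking ahead

The second procedure has one stage per leg. At each stage, entry $(b,k)$ of its table holds at most one valid plan with $k$ requests that ends at $b$. The empty plan ends at $x$. When several plans compete for an entry, the procedure first guesses which future blocks they might obstruct.

**Algorithm Look-Ahead:**

1. Draw the order $\pi$. Start with an empty pool, and store the empty plan at stage 0.
2. For $j=1,\dots,h$ do the following.

   (a) For each plan stored at stage $j-1$ and each pair of banks $(a,b)$, draw $i\in\{0,\dots,N\}$ and append $i$ independent outputs of **Guess**$(a,b)$. If the result is a valid plan, it is a *candidate* for the entry given by its endpoint and its number of requests.

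   (b) For each entry, draw $i\in\{0,\dots,hN\}$, start with an empty list $\mathcal D$ of requests, and repeat the following.

   - Run **Pack** on $A$ together with $\mathcal D$, for each candidate $A$.
   - Among the successful candidates, choose one whose timetable finishes earliest. Let $y$ be the load of its packing.
   - If $|\mathcal D|=i$, store this candidate and its packing, and stop. Otherwise draw banks $a,b$ independently with probabilities proportional to $y$, and append **Guess**$(a,b)$ to $\mathcal D$.

   If any of these operations is impossible, leave the entry empty.
3. Convert each plan stored at stage $h$ into a walk. For each request in order, take the claim in the support of its distribution that contains the most banks not yet claimed. Join the walks of these claims by direct moves, and output the result.

A run makes polynomially many calls to **Pack**, and each adds polynomially many claims to the pool. So a run takes time polynomial in the input size and $h$.

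**Lemma 9** *If more than half of the blocks are rigid, then with probability at least $(hL)^{-O(h^4)}$,* **Look-Ahead** *outputs a walk that keeps up with $Y$ and robs at least $Q/(768\gamma)$ banks.*

**Proof.** Condition on an order $\pi$ as in Lemma 6, and initially call every recognizable block *live*. At stage $j$ we will discard at most four live blocks from each leg after leg $j$. Let $R_j$ be the plan formed by the names of the live blocks of legs $1,\dots,j$, in order. We maintain two properties after stage $j$.

1. The table holds a plan $A_j$ with the same endpoint and number of requests as $R_j$, finishing no later than $R_j$.
2. There is a packing from the pool of $A_j$ together with the names of some live blocks of later legs. Its load crowds none of the other live blocks of later legs.

Both hold for $j=0$. Assume they hold after stage $j-1$. We show that they hold after stage $j$ with conditional probability at least $(hL)^{-O(h^3)}$.

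*A good candidate is generated.* In Step 2(a), consider $A_{j-1}$ and the pair formed by the first and last banks of leg $j$. By Lemma 7, with probability at least $(hL)^{-O(h^2)}$ the appended requests are exactly the names of the live blocks of leg $j$, in order. Call the resulting plan $A^*$. It finishes each new request no later than $R_j$ does. Hence it is valid, and it is a candidate for the entry of $R_j$.

*The good candidate remains available.* Suppose that, in Step 2(b) for this entry, $\mathcal D$ consists of names of distinct live blocks of legs after $j$. Restrict the packing in property 2 for stage $j-1$ to the requests that occur in $A^*$ or $\mathcal D$. This only lowers its load. Every other request in $A^*$ or $\mathcal D$ names a block that the load does not crowd. By Lemma 8, **Pack** succeeds on $A^*$ together with $\mathcal D$. So the chosen candidate $A$ exists and finishes no later than $A^*$.

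*Collisions are discovered.* Let $y$ be the load of the packing found for $A$ and $\mathcal D$. Call a live block of a later leg *obstructed* if its name is not in $\mathcal D$ and $y$ crowds it.

Suppose some leg has five obstructed blocks, with indices $t_1<\dots<t_5$. Each carries load more than $m/24$, while the total load is at most $2hNf\le Q$. So with probability at least $(24hN)^{-2}$ we draw $a\in B_{t_1}$ and $b\in B_{t_5}$. Since $t_1\le t_3-2$ and $t_5\ge t_3+2$, Lemma 7 shows that **Guess** then returns the name of $B_{t_3}$ with probability at least $(hL)^{-O(h)}$. This enlarges $\mathcal D$ by a new live block, which can happen at most $hN$ times.

Thus, with probability at least $(hL)^{-O(h^3)}$, including the choice of $i$, the loop makes only such additions and stops when no leg has five obstructed blocks. Discard the obstructed blocks, and let $A_j$ be the stored plan. Both properties now hold.

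*The final plan is good.* All $h$ stages succeed with probability at least $(hL)^{-O(h^4)}$. The number $k$ of requests in $A_h$ is then at least
$$hN/4-2h-4h^2\ \ge\ hN/8 .$$
Let $C$ be the union of the claims selected in Step 3. Each selected claim adds at least as many new banks as a random claim from its distribution has outside $C$, in expectation. Since every load is at most 1, summing gives $|C|\ge kf-|C|$. Therefore
$$|C|\ \ge\ \frac{kf}{2}\ \ge\ \frac{Q}{768\gamma}.$$
The output walk is never behind the timetable of the valid plan $A_h$, so it robs every bank of $C$. It ends where $R_h$ ends, and no later. By Lemma 3 it keeps up with $Y$. ∎

**Proof of Theorem 1.** For each $P$, run **Greedy-Table** once and **Look-Ahead** independently $(hL)^{O(h^4)}$ times, and list all the resulting walks. By Lemmas 5 and 9, with probability at least $1/2$ one of them keeps up with $Y$ and robs at least $Q/(1600\gamma)$ copies. ∎

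## 4 Extensions of the basic algorithm

### 4.1 Arbitrary prizes

Delete the banks that cannot be reached by their deadlines, and let $w$ be the largest remaining prize. We may assume $w>0$. The optimum is at least $w$.

Replace a bank of prize $w_v$ by $\lfloor 2nw_v/w\rfloor$ unit banks with the same location and deadline. If each unit bank is valued at $w/(2n)$, no prize increases and any walk loses at most $w/2$. The approximation ratio therefore at most doubles, and there are at most $2n^2$ unit banks.

Now apply Theorem 2 with $g=\lceil L^{\epsilon/5}\rceil$. Then $c=O(1/\epsilon)$, and $g^4\log(gL)=O(L^\epsilon)$ for fixed $\epsilon$. This gives our main result.

**Theorem 3** *Fix $\epsilon\in(0,1]$. Consider Deadline TSP with non-negative prizes and integer distances at most $\Delta$, symmetric or asymmetric. There is a randomized algorithm that achieves ratio $O(1/\epsilon)$ with probability at least $3/4$, and runs in time $2^{O(\log^\epsilon(n\Delta))}$ times a polynomial in the input length. In particular, for every fixed $K\ge1$, instances with $\Delta\le2^{\log^K n}$ admit a randomized polynomial-time $O(K)$-approximation.*

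The success probability can be amplified by repeating the algorithm and keeping the best walk.

### 4.2 Unrestricted symmetric distances and slight lateness

**Theorem 4** *Fix $\epsilon\in(0,1]$ and let $0<\delta\le1/2$. For Deadline TSP with arbitrary symmetric rational distances, a randomized algorithm finds, with probability at least $3/4$, a walk that collects an $\Omega(\epsilon)$ fraction of the optimal prize and visits each counted bank $v$ by time $(1+\delta)D(v)$. It runs in time $2^{O(\log^\epsilon(n/\delta))}$ times a polynomial. In particular, a constant ratio is achieved in polynomial time for $\delta=2^{-\mathrm{polylog}\,n}$.*

**Proof.** Reachable banks with deadline 0 can be robbed first at no cost. Put $B=\lceil16/\delta\rceil$, and let $V_k$ be the banks with deadlines in $[B^k,B^{k+1})$.

For each nonempty $V_k$, form an instance on $V_k\cup\{r\}$ using the unit $u=\delta B^k/(2n)$. Replace each distance $d$ by $\lceil d/u\rceil$ and each deadline $D$ by $\lfloor D/u\rfloor+n$. Then cap all distances at one more than the largest deadline. The triangle inequality is preserved, and the distances are integers of size $O(n/\delta^2)$.

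The optimal walk, shortcut to the banks it robs in $V_k$, is on time in this instance. Apply Theorem 3, with the failure probability reduced to $1/(4n)$, and end the walk at the last bank it robs. In the original distances this walk reaches each robbed bank $v$ by time $D(v)+\delta B^k/2$. Together with a return to $r$, it has length at most $4B^{k+1}$.

Concatenate these tours in increasing order of $k$, using either all even $k$ or all odd $k$, whichever collects more. The tour for $V_k$ is delayed by at most
$$4(B^{k-1}+B^{k-3}+\cdots)\le8B^{k-1}\le\delta B^k/2 .$$
So each of its banks $v$ is late by at most $\delta B^k\le\delta D(v)$. ∎

## 5 Open questions

The main remaining question is whether strict deadlines admit a polynomial-time constant-factor approximation when distances are exponentially large. The optimal walk can then have polynomially many segments, whereas Theorem 1 runs in polynomial time only for a small number of slots.

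It would also be interesting to remove the randomness and to obtain a small constant. For symmetric distances, can the ratio for Deadline TSP be brought close to the $2+\epsilon$ known for orienteering?
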